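# A Tangent Law for Zonotopic Quantization Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Debbas, Goubault, and Putot bound the quantization error of a ReLU network with zonotopes, using a round-clamp transformer that is optimal for one neuron. We ask how many layers such an analysis can cross, and answer for Gaussian networks of width $n$ with $F$ fractional bits, at depths up to almost $n$. For unit-variance pre-activations and small input boxes, the bound at depth $L$ is asymptotically proportional to $2^{-F/2}\tan(\pi L/2L_0)$, where $L_0\approx7.63\sqrt{2^F/n}$. Just past $L_0$ it is no better than what the clamp alone guarantees, although the true error still tends to zero. No neuron-wise convex relaxation reaches depth $1.16L_0$, even with exact hulls and optimal intermediate bounds. In fixed input dimension this holds even on boxes with only two inputs. Plain zonotopes thus need about $\log_2(nL^2)-5.87$ bits, and these refinements save less than half a bit.

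## Introduction

A network deployed in fixed-point arithmetic differs from the network that was trained. QEBVerif (Zhang, Song, and Sun 2023) bounds the difference by reachability analysis followed by integer programming. Debbas, Goubault, and Putot (2026), henceforth DGP, use zonotopes, which represent each rounding error by a noise symbol (Goubault and Putot 2011). They prove that their transformer gives the narrowest affine strip for one neuron, and that its complete constrained version gives the convex hull.

These theorems leave open what happens when transformers are composed. In the experiments of DGP, raising the input radius from 6 to 13 raises the average plain bound from 7.7 to 175, while the complete constraints improve on the light ones by less than 0.6%. We therefore ask: *at a given bit-width, how deep can the analysis go, and how much depth does hull optimality add?*

The closest results concern interval propagation in random networks, which loses precision exponentially with depth (Shi et al. 2021; Mao et al. 2024). Salman et al. (2019) formulated the best neuron-wise convex relaxation of a ReLU network and studied its limits experimentally. Blumenfeld, Gilboa, and Soudry (2019) and Tarawneh (2026) relate precision to depth, but for the behavior of the network rather than that of an analyzer. Hardness results for quantized or perturbed networks (Alsmann, Lange, and Sälzer 2026; Soltanalian 2026) concern exact verification.

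We show that zonotopes stay precise up to a critical depth and then fail abruptly. Rounding symbols widen the pre-activation intervals, wider intervals make more neurons unstable, and the relaxations of those neurons widen the intervals further. Since rounding starts this process, shrinking the input box does not prevent it.

**Contributions.** For random networks we obtain (1) the asymptotically exact value of the DGP bound as a function of width, depth, radius and bit-width, (2) a sharp critical depth, shared by the plain and constrained methods, and (3) a barrier showing that no neuron-wise convex relaxation goes 16% deeper than plain zonotopes do on small boxes. To our knowledge, no such law was known for zonotopic analysis of quantized networks. The proofs are in Appendices A–C.

## Background

### Neural Network Quantization

**Quantized networks.** We use the model of DGP in real units, with $F$ fractional bits throughout. Put $\delta=2^{-F}$. A weight $w$ becomes $\widehat w=\delta\lfloor w/\delta\rceil$, and the ReLU $a_+=\max(a,0)$ becomes
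$$f(a)=\operatorname{clamp}(\delta\lfloor a/\delta\rceil,0,c),$$
where the ceiling $c$ is a multiple of $\delta$.

**Random networks.** There are $d\le n$ inputs, $L\le n$ hidden layers of width $n$, and a linear layer with $n$ outputs. Biases are zero. Weights are independent centered Gaussians of variance $2/\text{fan-in}$ (He et al. 2015). For the center $\mathbf x_0$ of the input box, let $\sigma^2=(2/d)\sum_kx_{0,k}^2$ be the first-layer pre-activation variance. We assume $1/2\le\sigma\le2$, and define
$$\alpha=\frac{\delta\sqrt n}{2\sqrt\pi},\qquad \beta=\frac{\sqrt{2n}}{3\pi\sigma},\qquad L_0=\frac{\pi}{2\sqrt{\alpha\beta}}\approx7.63\sqrt{\frac{\sigma2^F}{n}}.$$

**Asymptotic regime.** We let $n\to\infty$, and write $X\lesssim X'$ for $X\le(\log n)^{O(1)}X'$. A quantity is *negligible* if it tends to zero faster than every power of $1/\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. Throughout,
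$$1/L_0\ \text{ and }\ L_0/n\ \text{ are negligible},\qquad 10\log n\le c\lesssim1.$$
This includes $F=\lfloor p\log_2n\rfloor$ for every $1<p<3$, with $O(\log\log n)$ integer bits. The input format contains the box, and the weight format contains $[-c,c]$. No weight is then clamped, w.o.p., and we ignore that operation.

### Abstract Interpretation

**Zonotopes.** The zonotope $\langle\mathbf M,\mathbf v\rangle$ is $\{\mathbf v+\mathbf M\boldsymbol\xi:\|\boldsymbol\xi\|_\infty\le1\}$. Suppose a pre-activation has range $[l,u]=[a-r,a+r]$ on it. The transformer encloses the activation in a strip of slope $\lambda$ and vertical radius $e$, and adds a fresh generator of magnitude $e$. For the ReLU (Singh et al. 2018), $\lambda\in[0,1]$ and
$$e=\mu(a,r):=\frac{(r^2-a^2)_+}{4r}.$$

**Round-clamp transformer.** The DGP transformer is sound (their Theorem 1). We need its formulas only for $u\le c$:

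- **Case 1** ($u\le-\delta/2$): the output is zero.
- **Case 3** ($l\ge-\delta/2$): the output is the constant $f(l)$ if $f(l)=f(u)$. Otherwise $\lambda=1$, the offset is zero, and $e=\delta/2$.
- **Case 5** ($l<-\delta/2<u$): with $p=f(u)$ and $q=-l-\delta/2$, we have $\lambda=p/(p+q)$ and $e=\lambda(q+\delta)/2$.

**Error bounds.** DGP propagate the two networks with independent symbols and subtract the results. Their metric $O_{\rm Diff}$ is the average width of the error intervals. Their light and complete constrained methods keep the intervals $[l,u]$ of the plain method. They add inequalities valid on each neuron's graph and solve linear programs at the output.

For an output row $\widehat{\mathbf w}$, the clamp alone confines the quantized output to an interval of width $c\|\widehat{\mathbf w}\|_1$, which is of order $c\sqrt n$. We call an analysis *vacuous* if each interval it returns has at least $1-o(1)$ times this width.

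## The Critical Depth of Zonotopic Analysis

Let $d\ge2$, and let the input box be a cube with center $\mathbf x_0\in\delta\mathbb Z^d$ and radius $R\in\{\delta,2\delta,\dots\}$. A first-layer pre-activation has mean radius $\rho=2R\sqrt{d/\pi}$.

Unstable neurons have $a$ close to zero. We therefore also use $Y=R\|\mathbf g\|_1$, where $\mathbf g$ is a first-layer row conditioned on $\mathbf g\cdot\mathbf x_0=0$. It satisfies
$$\mathbb EY=\frac\rho d\sum_k\sqrt{1-x_{0,k}^2/\|\mathbf x_0\|_2^2}\in[\rho/2,\rho],\qquad \operatorname{Var}Y\le(\mathbb EY)^2.\tag{1}$$
The variance bound holds because Minkowski's inequality gives $\mathbb EY^2\le\frac\pi2(\mathbb EY)^2$.

Let $y_\alpha$ solve
$$y'=\alpha+\beta\,\mathbb E(Y+y)^2,\qquad y(0)=0,$$
and let $y_0$ solve the same equation with $\alpha$ replaced by $0$. With $\omega^2=\alpha\beta+\beta^2\operatorname{Var}Y$,
$$\mathbb EY+y_\alpha(L)=\frac\omega\beta\cot\bigl(\omega(L_*-L)\bigr),\qquad L_*=\frac1\omega\operatorname{arccot}\frac{\beta\,\mathbb EY}{\omega}\le L_0.$$

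**Theorem 1 (Tangent law).** *Fix $\varepsilon>0$ and suppose $L_*\ge\log^2n$. The following hold w.o.p.*

1. *If $\varepsilon L_*\le L\le(1-\varepsilon)L_*$, the plain method returns*
$$O_{\rm Diff}=(2+o(1))\bigl(2\rho+y_\alpha(L)+y_0(L)\bigr),$$
*which tends to zero. The constrained methods are at least as tight.*
2. *If $L\ge(1+\varepsilon)L_*$, the plain, light and complete methods are all vacuous.*

The two terms of the differential equation have different origins. Half of the neurons are active and each adds a generator $\delta/2$, which gives $\alpha$. A fraction of order $r$ is unstable and each adds a generator of order $r$, which gives the quadratic term.

**Small boxes.** If $\rho=o(\sqrt\delta)$, for example if $R=\delta$, then $L_*\sim L_0$ and
$$O_{\rm Diff}\sim2\sqrt{\alpha/\beta}\,\tan\frac{\pi L}{2L_0}\approx2.74\sqrt{\sigma\delta}\,\tan\frac{\pi L}{2L_0}.$$
The threshold in bits is $F\approx\log_2(nL^2/\sigma)-5.87$. Doubling the width costs one bit, and doubling the depth costs two.

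**Remark.** Beyond soundness, the proof uses the transformer only through Lemma 1. Abstracting rounding and clamping separately also satisfies that lemma, once the two parallel generators are merged. Fusing the operations therefore leaves the critical depth asymptotically unchanged.

## A Barrier for Neuron-wise Relaxations

One could also solve linear programs for all intermediate bounds. Following Salman et al. (2019), let $P_0$ be the input box. Given $P_i$, let $H_j$ be the closed convex hull of the graph of $f$ over the exact range of $\widehat{\mathbf w}_j\cdot\mathbf x$ on $P_i$. Set
$$P_{i+1}=\{\mathbf y:\exists\,\mathbf x\in P_i\ \ \forall j\ \ (\widehat{\mathbf w}_j\cdot\mathbf x,y_j)\in H_j\}.$$
Call an analysis *neuron-wise* if it bounds each pre-activation over its current abstract set and replaces each neuron by a closed convex set containing the corresponding graph. By induction, its abstract sets contain the $P_i$.

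**Theorem 2 (Convex barrier).** *Fix $\kappa>0$. Let the input box have center $\mathbf x_0$ and half-sides $R_k$ with $(2/d)\sum_kR_k^2\ge\kappa^2\delta^2$. If $L\ge1.16L_0$, then w.o.p. $P_L$ contains $[o(c),c-o(c)]^n$. Every neuron-wise analysis is then vacuous.*

The points constructed in the proof are all reached from the input $\mathbf x_0$. Sharing input symbols between the two networks therefore does not help. Since $2\log_21.16<0.43$, no neuron-wise analysis saves half a bit over plain zonotopes on small boxes.

**Corollary (Input splitting).** *Fix $d$ and a box $X$ whose points all have $1/2\le\sigma\le2$. Compute $L_0$ from the largest such $\sigma$, and let $L\ge1.16L_0$. Then w.o.p. every neuron-wise analysis is vacuous on every sub-box of $X$ with grid vertices, except possibly single points.*

Indeed, there are $n^{O(1)}$ such boxes, and Theorem 2 applies to each with $\kappa=(2d)^{-1/2}$. Splitting the input must then proceed until it enumerates the inputs. At these depths the network itself is still accurate.

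**Proposition 1 (True error).** *Let $L\le2L_0$. At any given grid input with $\sigma\le2$, every output has error $\lesssim2^{-F/2}$ w.o.p. For fixed $d$, this holds simultaneously at all such inputs.*

## Conclusion

On random networks, composing optimal round-clamp transformers gives useful bounds up to a depth of order $\sqrt{2^F/n}$. Hull constraints, bound tightening and input splitting short of enumeration cannot change this order.

The results are asymptotic and concern untrained networks, so they do not predict the numerical values observed on ACAS Xu. They also do not cover multi-neuron constraints, branching on neurons, or constraints that link the hidden layers of the two networks. These are the natural places to look for a deeper analysis.

## Appendix A. The Growth Recursion

We track the sum of the generator lengths, which is proportional to the mean width of the zonotope. Random ReLU layers are known to preserve lengths at depths well below the width (Allen-Zhu, Li, and Song 2019; Hanin and Nica 2020). We adapt that idea to all generators at once.

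### Definitions

For $\mathbf u,\mathbf u'\in\mathbb R^k$, put $(\mathbf u,\mathbf u')=\frac2k\sum_ju_ju_j'$, with norm $\|\cdot\|$. Then $\|\mathbf x_0\|=\sigma$, and a new row $\mathbf w$ has $\mathbf w\cdot\mathbf u\sim N(0,\|\mathbf u\|^2)$. Put $\gamma=\delta\sqrt n=2\sqrt\pi\,\alpha$. In our regime $\sqrt{\alpha\beta}$ is negligible, $\gamma\le n^{-1/2}$, and $\delta\ge n^{-O(1)}$.

**Typical rows.** Given polynomially many vectors $\mathbf u$ determined by earlier layers, call a row *typical* if, for each of them,
$$|\mathbf w\cdot\mathbf u|\le\|\mathbf u\|\log n,\qquad|(\widehat{\mathbf w}-\mathbf w)\cdot\mathbf u|\le\gamma\|\mathbf u\|\log n.$$
The entries of $\widehat{\mathbf w}-\mathbf w$ are independent, symmetric and bounded by $\delta/2$. By the Gaussian tail bound and Hoeffding's inequality, all rows are typical w.o.p. In expectations and martingales we set the contributions of atypical rows to zero. By Cauchy–Schwarz, the resulting errors are smaller than every power of $1/n$, and we omit them.

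**Propagations.** Given $\langle\mathbf M,\mathbf v\rangle$ and a row, write
$$a=\widehat{\mathbf w}\cdot\mathbf v,\qquad r=\sum_{\mathbf m}|\widehat{\mathbf w}\cdot\mathbf m|,\qquad S=\sum_{\mathbf m}\|\mathbf m\|,$$
where $\mathbf m$ ranges over the nonzero columns. The neuron produces a center coordinate $v^+$, a coordinate $\lambda\,\widehat{\mathbf w}\cdot\mathbf m$ of each old column, and a *fresh* column with the single entry $e$. Let
$$z_i=\frac{2}{\sqrt{\pi n}}\sum_{\text{neurons in layers }1,\dots,i}e.$$

We treat three propagations together.

- **Q** is the quantized propagation of Theorem 1. Set $(\alpha',\beta')=(\alpha,\beta)$.
- **I** is the idealized propagation. Set $(\alpha',\beta')=(0,\beta)$, and read $\widehat{\mathbf w}=\mathbf w$ and $\delta=\gamma=0$ in its error terms.
- **H** is an auxiliary propagation for Theorem 2, defined next. Set $\theta=0.999$, $(\alpha',\beta')=(\alpha,3\theta^2\beta/4)$, and $Y=\rho=0$.

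H starts at $\mathbf x_0$ with no columns. In its first layer, let $r_{\rm box}$ be the radius of the pre-activation over the input box. Take $(v^+,e)=(a,\delta/2)$ if $\min(a,r_{\rm box})\ge2\delta$, and $(f(a),0)$ otherwise. In layer $i+1\ge2$, take
$$(\lambda,v^+,e)=\begin{cases}(1,\ a,\ \delta/2),&a>\theta z_i,\\(0,\ 0,\ 0),&a<-\theta z_i,\\\bigl(0,\ a_++\frac{z_i-|a|}4,\ \frac{\theta z_i-|a|}4\bigr),&|a|\le\theta z_i.\end{cases}\tag{2}$$

**Reference inner products.** Give the center the weight $b=1$. Give an input column $\mathbf m$ the weight $b=\|\mathbf m\|(1+\gamma/\rho)$. Give a fresh column the weight $b=e\sqrt{2/n}$, which is its initial norm. Weights do not change as the vectors are propagated.

Let $\Gamma$ record the initial inner products among the center and the input columns. For a fresh column, put $\Gamma(\mathbf m,\mathbf m)=b(\mathbf m)^2$, and put $\Gamma(\mathbf m,\mathbf u)=0$ for every other vector $\mathbf u$.

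**Lemma 1 (One neuron).** *In Q, suppose $a+r\le c$. Then $\lambda\in[0,1]$ and $|v^+-a_+|\le e+\delta/2$. Moreover:*

1. *If $a<-r-\delta$, then $(\lambda,v^+,e)=(0,0,0)$.*
2. *If $a>r+\delta$, then $e\le\delta/2$. If also $r>\delta/2$, then $(\lambda,v^+,e)=(1,a,\delta/2)$.*
3. *If $|a|\le r+\delta$, then $|e-\mu(a,r)|\le\delta$.*

*Proof.* The bound on $v^+$ is soundness at the point $a$. The bound on $\lambda$ and items 1 and 2 follow from the formulas, since an interval longer than $\delta$ crosses a rounding threshold.

Item 3 is immediate in Case 1. In Case 3 it holds because $\mu\le\delta/4$. For Case 5, put $h(p,q)=pq/(p+q)$, which is 1-Lipschitz in each variable. Then $e=h(p,q)/2+\lambda\delta/2$ and $\mu=h(u_+,-l)/2$. Corresponding arguments differ by at most $\delta/2$. ∎

Define $T_0=\mathbb EY$ and
$$T_{i+1}=T_i+\mathbb E[z_{i+1}-z_i\mid\text{layers }1,\dots,i].$$
Extend the network by independent layers if necessary, and let $\tau$ be the first $i$ with $T_i>n^{-2/5}$ or $i\ge2L_0$. Put $\nu=(L_0/n)^{1/4}+n^{-1/5}$, which is negligible.

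**Lemma 2 (Recursion).** *In each propagation, w.o.p., the following hold for all $i\le\tau$, where $\mathbf u,\mathbf u'$ range over the center and columns of layer $i$:*
$$|(\mathbf u,\mathbf u')-\Gamma(\mathbf u,\mathbf u')|\le\nu\,b(\mathbf u)b(\mathbf u'),\tag{3}$$
$$|\mathbb EY+z_i-T_i|\le\nu T_i.\tag{4}$$
*Moreover, uniformly for $i<\tau$,*
$$T_{i+1}-T_i=(1+o(1))\bigl(\alpha'+\beta'\operatorname{Var}Y+\beta'T_i^2\bigr).\tag{5}$$
*At $i=0$, the term $\alpha'$ in (5) is replaced by a number between $\Omega(\alpha')$ and $\alpha'$.*

*Proof.* Statements (3) and (4) hold at $i=0$. All martingales below are stopped at $\tau$ or at the first failure of these statements. Assume that they hold through layer $i<\tau$, and that (5) holds before $i$. We prove (5) at $i$, and then (3) and (4) at $i+1$.

**Step 1: Sizes and exceptional neurons.** Put $B_i=T_i+\gamma$. The column weights sum to $O(B_i)$. By (3), $\|\mathbf v\|=\sigma+o(1)$ and
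$$\sqrt{2/\pi}\,S=\rho+z_i+O(\sqrt\nu B_i).\tag{6}$$
A typical row has $r\lesssim B_i$ and $|a|+r<c$. Lemma 1 and the formulas for I and H give
$$e\lesssim B_i,\qquad|v^+-a_+|\lesssim B_i.\tag{7}$$
For $i\ge1$, the earlier instances of (5) give $T_i=\Omega(i\gamma)$. Hence $S$ and $B_i$ are of order $T_i$, and all fresh columns created so far have $b\lesssim T_i/\sqrt n$.

The variable $\mathbf w\cdot\mathbf v$ has bounded density, and $|a-\mathbf w\cdot\mathbf v|\lesssim\gamma$. Thus the events $|a|\le r+2\delta$ and $|a|\le z_i$ have probability $\lesssim B_i$.

In Q we also need
$$\Pr(r\le\delta/2)\lesssim\gamma+\delta/S.\tag{8}$$
Up to an error $\lesssim\gamma$, the ratio $r/S$ is a weighted average of absolute values of standard Gaussians. If such an average is at most $t$, then half of the weight lies on values at most $2t$. By Markov's inequality this has probability at most $4t$, whatever the correlations. This proves (8).

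**Step 2: Compute the expected growth.** We have $T_{i+1}-T_i=2\sqrt{n/\pi}\,\mathbb Ee$.

First consider the active neurons, meaning those in item 2 of Lemma 1 for Q, and those with $e=\delta/2$ by the first rule for H. For $i\ge1$, symmetry and Step 1 show that they contribute $(1+o(1))\delta/4$ to $\mathbb Ee$. This gives the term $\alpha$.

For $i=0$, let $\mathbf R$ be the vector of half-sides of the box, so that $\|\mathbf R\|=\Omega(\delta)$. The radius of a pre-activation over the box is at least $|\widehat{\mathbf w}\cdot\mathbf R|$, which exceeds $2\delta$ with probability $\Omega(1)$. The symmetry $\mathbf w\mapsto-\mathbf w$ and Step 1 then give a contribution between $\Omega(\alpha)$ and $\alpha$.

In Q and I, the other neurons contribute $\mathbb E\mu(a,r)$, with an error $\lesssim\delta B_i$. Let $\mathbf m^\perp$ be the component of $\mathbf m$ orthogonal to $\mathbf v$, and put
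$$a^0=\mathbf w\cdot\mathbf v,\qquad r^0=\sum_{\mathbf m}|\mathbf w\cdot\mathbf m^\perp|.$$
These two variables are independent. Both $\mu(a,r)$ and $\mu(a^0,r^0)$ vanish unless $|a^0|\lesssim B_i$. On that event, $|a-a^0|\lesssim\gamma$ and $|r-r^0|\lesssim B_i^2$. Since $\mu$ is Lipschitz, the two expectations differ by $\lesssim\gamma B_i+B_i^3$. Since $\int\mu(a,r)\,da=r^2/3$ and $r^0\lesssim B_i$,
$$\mathbb E\mu(a^0,r^0)=(1+o(1))\frac{\mathbb E(r^0)^2}{3\sqrt{2\pi}\,\sigma}.$$

Expand $\mathbb E(r^0)^2$ over pairs of columns. Each term, divided by $b(\mathbf m)b(\mathbf m')$, is a continuous function of the Gram matrix of $\mathbf v$, $\mathbf m/b(\mathbf m)$ and $\mathbf m'/b(\mathbf m')$. These matrices lie in a compact set on which $\|\mathbf v\|\ge1/4$. By (3), replacing all inner products by $\Gamma$ changes the sum by $o(B_i^2)$.

Under $\Gamma$, the input columns produce $Y$. The fresh columns produce an independent sum with mean $z_i$ and variance at most $\sum b^2=o(B_i^2)$. By (4),
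$$\mathbb E(r^0)^2=\operatorname{Var}Y+T_i^2+o(B_i^2).$$

In H, the last line of (2) depends on the row only through $a$. The same comparison with $a^0$ applies, with
$$\int\frac{(\theta z_i-|a|)_+}{4}\,da=\frac{\theta^2z_i^2}{4}.$$

These are the main terms of (5). After multiplication by $2\sqrt{n/\pi}$, all errors are $o(\alpha'+\beta T_i^2)$. Here we use $B_i=O(n^{-2/5})$ and, in Q and H,
$$\beta\gamma B_i=O\bigl(\sqrt{\alpha\beta}\,(\alpha+\beta T_i^2)\bigr),$$
with $\sqrt{\alpha\beta}$ negligible.

**Step 3: Sum the exceptional probabilities.** By (5), $T_{h+1}\ge T_h(1+\beta'T_h/2)$ for $h\le i$. Also $n^{-O(1)}\le T_1\le T_{i+1}\le1$. Therefore
$$\sum_{h\le i}\min(1,\beta'T_h)=O(\log n).\tag{9}$$
For $h\le i$ we have $T_h\le n^{-2/5}\min(1,\beta'T_h)$. Together with Step 1, this gives
$$\sum_{h\le i}B_h\lesssim n^{-2/5},\qquad\sum_{1\le h\le i}\delta/S_h\lesssim n^{-1/2},\tag{10}$$
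where $S_h$ is the value of $S$ at layer $h$.

**Step 4: Preserve inner products.** Symmetry of the row gives
$$2\,\mathbb E\bigl[\mathbf 1_{a>0}(\widehat{\mathbf w}\cdot\mathbf u)(\widehat{\mathbf w}\cdot\mathbf u')\bigr]=\mathbb E\bigl[\mathbf 1_{a\ne0}(\widehat{\mathbf w}\cdot\mathbf u)(\widehat{\mathbf w}\cdot\mathbf u')\bigr].$$
Without its indicator, the right side is $(1+O(\gamma))(\mathbf u,\mathbf u')$. The left side would be the expected new inner product if every neuron had $\lambda=\mathbf 1_{a>0}$ and $v^+=a_+$.

The deviation of $v^+$ is bounded by (7). The slope deviates only on the exceptional events of Step 1, which include $a=0$. Relative to $b(\mathbf u)b(\mathbf u')$, the drift from a layer $h\ge1$ is therefore $\lesssim B_h+\delta/S_h$.

At $h=0$, the event in (8) affects only pairs that include an input column. Such a column has $\|\mathbf m\|/b(\mathbf m)\le\rho/\gamma$, so the term $\delta/S_0$ contributes $\lesssim\delta/\gamma=n^{-1/2}$. By (10), the total relative drift is $\lesssim n^{-2/5}$.

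When a fresh column is created, its inner product with any other vector is $\lesssim n^{-1/2}$ in the same relative units, because it has one nonzero coordinate. Afterwards, each neuron adds a martingale difference of relative size $\lesssim1/n$. Azuma's inequality bounds the sum of these $O(nL_0)$ differences by $\lesssim\sqrt{L_0/n}$, w.o.p. A union bound over pairs and layers proves (3).

**Step 5: Concentrate the growth.** For adapted variables $X_k\in[0,m]$ with conditional means $\bar X_k$, and for $0<s\le1$, the exponential supermartingale gives
$$\Bigl|\sum_{k\le N}(X_k-\bar X_k)\Bigr|\le s\sum_{k\le N}\bar X_k+\frac{mt}{s}\quad\text{for all }N,$$
except with probability $2e^{-t}$.

By (7), a neuron in layer $h+1$ adds $\lesssim T_{h+1}/\sqrt n$ to $z$, and $T_{h+1}$ is known before that layer is drawn. For each of the $O(\log n)$ relevant powers of two $D$, apply the inequality to the layers with $T_{h+1}\le D$, taking $s=\nu/2$ and $t=\log^2n$. The additive error at layer $i+1$ is $\lesssim T_{i+1}/(\nu\sqrt n)$. Since $\nu^2\sqrt n\ge n^{1/10}$, this proves (4). ∎

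## Appendix B. Proof of the Tangent Law

Recursion (5) describes the slow passage through a tangency studied by Pomeau and Manneville (1980). For each propagation put
$$x_i=\beta'T_i,\qquad\bar\omega^2=\alpha'\beta'+\beta'^2\operatorname{Var}Y,\qquad\Lambda(x)=\int_x^\infty\frac{ds}{\bar\omega^2+s^2}.$$
Then $\Lambda(x)\le1/x$ and $x=\bar\omega\cot(\bar\omega\Lambda(x))$. The value $\Lambda(x_0)$ equals $L_*$ in Q and is at least $L_*$ in I. In H it equals $2L_0/(\sqrt3\,\theta)<1.156L_0$. In all three cases $x_0=o(1)$.

**Lemma 3 (Passage time).** *Assume the conclusions of Lemma 2. If $i\le\tau$ and $x_h\le1$ for all $h<i$, then*
$$\Lambda(x_i)=\Lambda(x_0)-(1+o(1))\,i+O(\log n).\tag{11}$$
*In Q and H, $\tau\le(1+o(1))\Lambda(x_0)+O(\log n)$, and the values $e$ in layer $\tau$ sum to at least $n^{1/12}$.*

*Proof.* By (1), $\bar\omega\le o(1)+x_0$. For $h\ge1$, (5) reads
$$x_{h+1}-x_h=(1+o(1))(\bar\omega^2+x_h^2).$$
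On $[x_h,x_{h+1}]$, the integrand defining $\Lambda$ therefore changes by a factor $1+O(\bar\omega+x_h)$. Hence
$$\Lambda(x_h)-\Lambda(x_{h+1})=1+o(1)+O(x_h).$$
For $h=0$ this difference is $O(1)$. Summing and using (9) proves (11).

Since $\Lambda>0$, the sequence $x_i$ stays at most $1$ for no more than $(1+o(1))\Lambda(x_0)+O(\log n)$ layers. By (9), at most $O(\log n)$ further layers precede $\tau$. In Q and H this total is below $2L_0$, so $T_\tau>n^{-2/5}$.

Moreover $T_{\tau-1}\le T_\tau/4$. Otherwise $T_{\tau-1}>n^{-2/5}/4$, and (5) would give $T_\tau/T_{\tau-1}=\Omega(n^{1/10})$, a contradiction. By (4), $z_\tau-z_{\tau-1}\ge T_\tau/2$. The values $e$ in layer $\tau$ thus sum to $\Omega(n^{1/10})$. ∎

**Lemma 4 (Saturation).** *Suppose the abstract set of a neuron-wise analysis at layer $i$ contains a box $\prod_j[v_j-e_j,v_j+e_j]$ determined by the first $i$ layers. Suppose that $|v_j|,e_j\lesssim1$ and $\sum_je_j\ge n^{1/12}$. Then w.o.p. every pre-activation interval in layers $i+5,\dots,L$ contains $[-n^{1/3},n^{1/3}]$.*

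*Proof.* Put $A=\sum_je_j$. On the box, a pre-activation has center $a=\widehat{\mathbf w}\cdot\mathbf v$ and radius $r=\sum_je_j|\widehat w_j|$. The events $|\widehat w_j|\ge n^{-1/2}$ are independent, and each has probability at least $0.4$. By the Chernoff bound, all rows have $r\ge A/(3\sqrt n)$ w.o.p.

Let $t=\min(1,A/(6\sqrt n))$, which exceeds $\gamma$ by a power of $n$. Since $\|\mathbf v\|\lesssim1$, we have $\Pr(|a|\le t)\gtrsim t$. Thus w.o.p. there are $\gtrsim nt$ neurons with $|a|\le t$.

For every neuron, take the vertical section at $a$ of the hull of $f$ over $[a-r,a+r]$. The product of these sections is a box in $[0,c]^n$ contained in the next abstract set. If $|a|\le t$, the section contains both $f(a)$ and $\frac12(f(a-2t)+f(a+2t))$. Its length is therefore at least $t/2-\delta\ge t/3$.

The half-sides of the new box sum to $\gtrsim nt^2\gtrsim\min(n,A^2)$. After four steps this sum is $\gtrsim n$. From then on $t=1$, so the same lower bound holds in every layer. All subsequent rows have $r\gtrsim\sqrt n$ and $|a|\lesssim1$. ∎

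**Lemma 5 (Vacuity).** *W.o.p. the following holds. If all intervals of layer $L$ contain $[-n^{1/3},n^{1/3}]$, then the hull constraints over the intervals of the analysis allow every point of $[o(c),c-o(c)]^n$ in that layer, with input $\mathbf x_0$.*

*Proof.* Follow the concrete execution from $\mathbf x_0$ through layer $L-1$. It satisfies all the constraints. Its pre-activations $a$ in layer $L$ have $|a|\lesssim1$ w.o.p.

Each hull in layer $L$ contains $(-n^{1/3},0)$, $(0,0)$, $(c,c)$ and $(n^{1/3},c)$. Its section at $a$ therefore contains $[o(c),c-o(c)]$. The outputs of the layer can be chosen independently in these sections. ∎

*Proof of Theorem 1.* Let $\varepsilon L_*\le L\le(1-\varepsilon)L_*$. In Q and I, we have $x_i\le1$ for all $i\le L$, since a first exception would give $\Lambda(x_i)<1$, contrary to (11). Hence $L<\tau$ and
$$\Lambda(x_L)=(1+o(1))(\Lambda(x_0)-L).$$
The angle $\bar\omega(\Lambda(x_0)-L)$ is at most $(1-\varepsilon)\pi/2$ in Q. By (1), it is at most $\pi/4$ in I. On these ranges, a relative error $o(1)$ in the angle gives a relative error $o(1)$ in its cotangent. Therefore $T_L\sim\mathbb EY+y_{\alpha'}(L)$.

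By Hoeffding's inequality, the $n$ output radii have average $(1+o(1))\sqrt{2/\pi}\,S$ w.o.p. By (4) and (6), this is asymptotic to $\rho+y_{\alpha'}(L)$. The width of an error interval is twice the sum of the radii from Q and I, which gives the stated formula. It tends to zero because $T_L\le1/\beta$. Constraints can only shrink the intervals.

Now let $L\ge(1+\varepsilon)L_*$. By Lemma 3, $L\ge\tau+5$ in Q. The center and the newest generators of layer $\tau$ span a box to which Lemma 4 applies. The three methods use the same pre-activation intervals, and their strips and inequalities contain the hulls. Lemma 5 shows that each is vacuous. ∎

## Appendix C. Proofs of the Barrier and the True Error Bound

The zonotopes of H need not lie inside the sets $P_i$. We show that a subset of each one does, and that this subset has almost the same extent in a random direction.

### Definitions

Let $\eta=1/8000$, so that $\theta=1-8\eta$. Write $\langle\mathbf M_i,\mathbf v_i\rangle$ for the zonotopes of H. Let $K_i$ be the set of noise vectors $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_\infty\le1$ such that
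$$|\widehat{\mathbf w}\cdot\mathbf M_h\boldsymbol\xi|\le\eta z_h\tag{12}$$
for all $1\le h<i$ and all rows $\widehat{\mathbf w}$ of layer $h+1$. Here $\mathbf M_h$ acts on the symbols created up to layer $h$. The set $K_i$ is symmetric, and (12) does not restrict the symbols of layer $i$.

**Lemma 6 (Inner approximation).** *W.o.p., $\mathbf v_i+\mathbf M_iK_i\subseteq P_i$ for $1\le i\le\tau$.*

*Proof.* We use the following observation. Suppose an interval contains $[a-2\delta,a+2\delta]$, where $2\delta\le a\le c-2\delta$. Then its hull contains $\{a\}\times[a-\delta/2,a+\delta/2]$. Indeed, the closed graph contains $(x,x\pm\delta/2)$ at both rounding thresholds $x$ adjacent to $a$.

This proves the claim for $i=1$, with input $\mathbf x_0$. Assume the claim for some $i<\tau$, and condition on the first $i$ layers.

**Step 1: Bound the next intervals from inside.** Let $\mathbf w$ be a row of layer $i+1$. For the columns $\mathbf m_k$ of $\mathbf M_i$, with weights $b_k$, put $g_k=\mathbf w\cdot\mathbf m_k/\|\mathbf m_k\|$. These are standard Gaussians, and by (3) their pairwise correlations are $O(\nu)$.

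Let $\chi$ be a fixed Lipschitz function. Consider a sum $\sum_kc_k\chi(g_k)$ over the columns created up to a layer $h\le i$, where the coefficients are determined by the first $i$ layers and $|c_k|\lesssim b_k$. As a function of the standardized row, this sum has squared Lipschitz constant
$$O\Bigl(\sum_kc_k^2+\nu\bigl(\textstyle\sum_k|c_k|\bigr)^2\Bigr)\lesssim\nu z_h^2,$$
because $\sum_kb_k=O(z_h)$ and $b_k\lesssim z_h/\sqrt n$. Since $\nu$ is negligible, Gaussian concentration puts the sum within $o(z_h)$ of its mean, w.o.p.

Choose $\psi(g)=\operatorname{clamp}(g/s,-1,1)$, with a constant $s>0$ small enough that $\mathbb E[g\psi(g)]\ge(1-\eta/2)\sqrt{2/\pi}$ for a standard Gaussian $g$. Set $\xi_k=\psi(g_k)$.

Each expression in (12) is a sum of the above form with mean zero. Thus $\pm\boldsymbol\xi\in K_i$ w.o.p. Next apply the same bound with $\chi(g)=g\psi(g)$ and $c_k=\|\mathbf m_k\|$. With (6), it gives
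$$\mathbf w\cdot\mathbf M_i\boldsymbol\xi\ge(1-\eta/2-o(1))z_i.$$
Rounding the row changes the left side by $\lesssim\gamma z_i$. Hence, with $a=\widehat{\mathbf w}\cdot\mathbf v_i$, the range of the pre-activation on $P_i$ contains
$$[a-(1-\eta)z_i,\ a+(1-\eta)z_i].\tag{13}$$

**Step 2: Check the hull constraints.** Take any noise vector in $K_{i+1}$. By induction it gives a point of $P_i$. By (12), each pre-activation $a'$ at that point satisfies $|a'-a|\le\eta z_i$. Recall that $z_i=\Omega(\delta\sqrt n)$.

In the first line of (2), the output lies in $[a'-\delta/2,a'+\delta/2]$, which is allowed by (13) and the initial observation. In the second line, $a'<0$ and the output is $f(a')=0$. In the third line, the output lies in
$$\Bigl[a_++2\eta z_i,\ \frac{a+z_i}2-2\eta z_i\Bigr].$$
The section of the hull at $a'$ contains $f(a')\le a_++2\eta z_i$. By (13), it also contains the average of the values $f(a'\pm(1-2\eta)z_i)$. That average is at least
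$$\frac{a+z_i}{2}-\frac32\eta z_i-\frac\delta4\ \ge\ \frac{a+z_i}2-2\eta z_i.$$
So the section contains the whole interval. ∎

*Proof of Theorem 2.* Set the symbols of all layers before $\tau$ to zero. By Lemma 6, $P_\tau$ contains the box spanned by the center and the newest generators of H. By Lemma 3, its half-sides sum to at least $n^{1/12}$, and $\tau+5\le1.16L_0$ for large $n$. Lemmas 4 and 5 complete the proof. ∎

*Proof of Proposition 1.* For real $s,t$,
$$(s_+-t_+)^2+((-s)_+-(-t)_+)^2\le(s-t)^2.$$
Let $\mathbf W$ be the weight matrix of a layer, and let $\mathbf p\ne\mathbf q$ be determined by earlier layers. By symmetry, the ratio
$$\frac{\|(\mathbf W\mathbf p)_+-(\mathbf W\mathbf q)_+\|^2}{\|\mathbf p-\mathbf q\|^2}$$
has conditional mean at most $1$. It is an average of $n$ independent terms that are $\lesssim1$ on typical rows. Set the ratio to $1$ if $\mathbf p=\mathbf q$. Using $\log x\le x-1$ and Azuma's inequality, the product of these ratios over any consecutive layers is at most $2$ w.o.p., because $L/n$ is negligible.

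Let $\mathbf h_i$ and $\widehat{\mathbf h}_i$ be the idealized and quantized activations. Applying this bound to the pairs $(\mathbf h_i,\mathbf 0)$ gives $\|\mathbf h_i\|\le3$.

As long as $\|\widehat{\mathbf h}_i\|\le4$, the ceiling is not reached and
$$\|\widehat{\mathbf h}_{i+1}-(\mathbf W\widehat{\mathbf h}_i)_+\|\lesssim\gamma.$$
Applying the product bound to the pairs $(\widehat{\mathbf h}_i,\mathbf h_i)$ then gives, by induction, $\|\widehat{\mathbf h}_i-\mathbf h_i\|\lesssim i\gamma$, and in particular $\|\widehat{\mathbf h}_i\|\le4$. Typical output rows therefore have error $\lesssim L\gamma=O(\sqrt\delta)$. For fixed $d$, take a union bound over the $n^{O(1)}$ grid inputs. ∎
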